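\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof that Lazy Transmission with Harvested Energy is Strictly Two-Competitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source with an unlimited battery must deliver a fixed number of bits, all available at time zero, using energy that arrives in arbitrary amounts at arbitrary discrete instants. Vaze showed that on a Gaussian channel the lazy online algorithm, which always plans as if the latest harvest were the last, takes less than twice the optimal offline time. We give a short proof that needs neither the structure of the offline optimum nor a recursion for the energy and bits remaining. If the algorithm were late, its early powers would all be low, and low powers would have saved enough energy to finish on time. The proof holds for every nondecreasing, concave, sublinear rate function vanishing at zero. It therefore covers both the single-user Gaussian channel and the uncoordinated two-user Gaussian multiple access channel. For these two channels we also give a short proof of the known lower bound of two for deterministic online algorithms.
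\end{abstract}

\section{Introduction}
Consider a transmitter that draws its energy from the environment and has a file to deliver as early as possible. High power gives more bits per second but fewer bits per joule. The right compromise depends on future harvests, which the transmitter does not know and for which it may have no statistical model.

In prior work, Yang and Ulukus \cite{YU} found the optimal schedule when all harvests are known in advance. Vaze \cite{Vaze} applied competitive analysis to the causal problem, for the single-user (SISO) Gaussian channel and the uncoordinated two-user Gaussian multiple access channel (GMAC). His main theorem is that the generalized lazy online algorithm (GLO) is strictly $2$-competitive. Its proof distinguishes cases by the shape of the offline optimum and by the time at which GLO starts, and compares the residual bits and energy of the two schedules. He also obtained lower bounds of $1.38$ and $1.356$ by numerical optimization.

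The simplest subsequent proof that we know, and the closest to ours, is due to Nagda, Satpathi and Vaze \cite[Sec.~V]{NSV}; see also \cite{SNV}. Their model includes harvesting at the receiver, which we do not treat. They replace the offline structure by Jensen's inequality, and we take this step from them. Their theorem then rests on three lemmas: the power is nondecreasing, the energy per remaining bit obeys an inductive lower bound, and transmission starts before the offline schedule ends.

Zheng, Zhou and Niu \cite{ZZN} gave several $2$-competitive algorithms and showed by a game-theoretic argument that $2$ is optimal.\footnote{Our account of \cite{ZZN} relies on its abstract and on \cite{RMA}. We have not compared its proofs with ours.} Rezaee, Mirmohseni and Aref \cite{RMA} allowed continuous energy and data arrivals. They analyze an auxiliary algorithm that waits longer before starting, and transfer the bound to the lazy algorithm by comparing data curves. That comparison uses the principle that slower transmission saves energy, which underlies lazy scheduling \cite{UPE} and is the basis of our argument too.

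We measure performance as follows.

\begin{defn}
A deterministic algorithm is \emph{online} if its power at each time depends only on the file size and the arrivals up to that time. For an arrival sequence $\boldsymbol\sigma$, we write $\cT_A(\boldsymbol\sigma)$ for the completion time of algorithm $A$, which is infinite if $A$ never finishes, and $\cT_O(\boldsymbol\sigma)$ for the offline optimum.
\end{defn}

\begin{defn}
The \emph{competitive ratio} $r_A$ is the supremum of $\cT_A(\boldsymbol\sigma)/\cT_O(\boldsymbol\sigma)$ over all $\boldsymbol\sigma$ with $\cT_O(\boldsymbol\sigma)<\infty$. We call $A$ \emph{strictly $2$-competitive} if each of these ratios is less than $2$.
\end{defn}

This paper contributes two proofs of known results.
\begin{itemize}
\item The main one shows that GLO is strictly $2$-competitive, on the SISO channel and for each user of the uncoordinated GMAC. It counts the unsent bits at a single instant, and needs no case analysis, inductive bound on the energy per bit, starting-time lemma or auxiliary algorithm.
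\item The other shows that $r_A\ge2$ for every deterministic online algorithm on these channels. It uses two arrivals and no numerical work, and implies both lower bounds of \cite{Vaze}.
\end{itemize}
The main proof is in Section~\ref{sec:ub} and can be read directly after Section~\ref{sec:model}.

\section{SISO System Model}\label{sec:model}
We use the model of \cite{Vaze}. The source holds $B>0$ bits at time $0$ and has an unlimited battery. Energy $E_i>0$ arrives at time $t_i$, where $0=t_0<t_1<\cdots$, with finitely many arrivals in any bounded interval. A power schedule $P(t)\ge0$ is \emph{feasible} if
\[
\int_0^t P(s)\,ds\le H(t):=\sum_{i:\,t_i<t}E_i\qquad\text{for all }t>0.
\]
The left side is continuous in $t$, so summing over $t_i\le t$ would give the same constraint.

Power $P$ carries $g(P)$ bits per unit time. For the SISO channel $g(P)=\log(1+P)$, with logarithms to base $2$. The optimum $\cT_O$ is the earliest time by which a feasible schedule delivers $B$ bits; a schedule attaining it is given in \cite{YU}. We use only the following properties of $g$.
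\begin{itemize}
\item[(a)] $g$ is nondecreasing and concave, $g(0)=0$, and $g(P)/P\to0$ as $P\to\infty$.
\item[(b)] $g(P)/P$ is strictly decreasing, and tends to $\kappa:=1/\ln2$ as $P\to0$.
\end{itemize}
The upper bound needs only (a). By Jensen's inequality, a schedule that spends at most $E$ units of energy in an interval of length $\tau$ sends at most $\tau g(E/\tau)$ bits in that interval. In particular, if a feasible schedule delivers $B$ bits by time $T$, then
\begin{equation}\label{eq:jensen}
B\le T\,g\big(H(T)/T\big).
\end{equation}

\section{Lower Bound on the Competitive Ratio}\label{sec:lb}
As in \cite{Vaze}, we confront the algorithm with inputs that agree until the second arrival. We put the first harvest exactly at the threshold $B/\kappa$ that the total energy must exceed for delivery to be possible.

\begin{thm}[cf.\ \cite{ZZN}]\label{thm:lb}
If $g$ satisfies (a) and (b), then for every $B>0$, every deterministic online algorithm $A$ has $r_A\ge2$.
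\end{thm}

\begin{IEEEproof}
Fix $Q>0$, and consider inputs with exactly two arrivals, where $E_0=B/\kappa$ and $t_1=E_0/Q$. The power $P(t)$ used by $A$ before $t_1$ does not depend on $E_1$. By (b), $g(P)<\kappa P$ for $P>0$, so
\[
w:=\int_0^{t_1}\big(\kappa P(t)-g(P(t))\big)\,dt\ge0 .
\]

If $w>0$, take $E_1=w/(2\kappa)$. Then $A$ sends at most $\kappa(E_0+E_1)-w<B$ bits in total and never finishes. An offline schedule can wait until $t_1$ and then finish, because $\tau g((E_0+E_1)/\tau)\to B+w/2$ as $\tau\to\infty$. Hence $r_A=\infty$.

If $w=0$, then $A$ sends nothing before $t_1$. Put $T=B/g(Q)>t_1$ and take $E_1=Q(T-t_1)$. Constant power $Q$ on $[0,T]$ is feasible and delivers $B$ bits, so $\cT_O\le T$. Within a time $\tau<T$ after $t_1$, algorithm $A$ sends at most $\tau g(QT/\tau)<Tg(Q)=B$ bits, by Jensen's inequality and (b). Therefore
\begin{equation}\label{eq:lb}
r_A\ge\frac{t_1+T}{T}=1+\frac{g(Q)}{\kappa Q}.
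\end{equation}
The right side tends to $2$ as $Q\to0$.
\end{IEEEproof}

{\it Discussion:} An algorithm that transmits at the threshold is stranded by a small second harvest. An algorithm that waits loses almost the whole offline transmission time.

\section{Upper Bound on the Competitive Ratio}\label{sec:ub}
We first recall the algorithm, with its waiting and transmitting phases written as one rule.

{\bf Generalized Lazy Online Algorithm (GLO) \cite{Vaze}:}
At an arrival $t_i$ before completion, let $\hat B_i>0$ be the number of unsent bits and $\hat E_i$ the stored energy, including $E_i$. Set
\begin{equation}\label{eq:glo}
T_i=\min\big\{\tau>0:\ \tau\,g(\hat E_i/\tau)\ge\hat B_i\big\},
\end{equation}
and use power $P_i=\hat E_i/T_i$ until the next arrival or until completion. If no such $\tau$ exists, set $T_i=\infty$ and $P_i=0$.

By (a), $\tau g(\hat E_i/\tau)$ is continuous and tends to $0$ as $\tau\to0$. A finite $T_i$ is thus attained with equality, and the plan made at $t_i$ finishes at $t_i+T_i$. A new arrival never postpones this time: it only adds energy, so the time left in the old plan is still an admissible $\tau$ in (\ref{eq:glo}). Consequently, at every arrival before completion,
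\begin{equation}\label{eq:plan}
\cT_{GLO}\le t_i+T_i .
\end{equation}

For the SISO channel, (\ref{eq:glo}) has a solution exactly when $\kappa\hat E_i>\hat B_i$, which is the starting rule of \cite{Vaze}. The plain lazy algorithm of that paper is GLO restricted to inputs with $B\le\kappa E_0$. The next theorem therefore contains both \cite[Theorems 2 and 3]{Vaze}.

\begin{thm}\label{thm:ub}
Let $g$ satisfy (a). Suppose that some feasible schedule delivers $B$ bits by time $T$, and let $t_m$ be the last arrival strictly before $T$. Then
\[
\cT_{GLO}\le t_m+T<2T .
\]
In particular, GLO is strictly $2$-competitive on the SISO channel.
\end{thm}

\begin{IEEEproof}
Let $H=E_0+\dots+E_m$, let $Q=H/T$, and let $\eta=g(Q)/Q$ be the number of bits per unit energy at power $Q$. Inequality (\ref{eq:jensen}) says that $B\le\eta H$.

Suppose that $\cT_{GLO}>t_m+T$. For every $i\le m$, (\ref{eq:plan}) gives $T_i>T$. Hence $P_i=\hat E_i/T_i\le Q$, and $g(P_i)\ge\eta P_i$ by concavity. So each of the $H-\hat E_m$ units of energy spent before $t_m$ carried at least $\eta$ bits, and
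\begin{equation}\label{eq:count}
\hat B_m\le B-\eta\,(H-\hat E_m)\le\eta\hat E_m .
\end{equation}
Emptying the battery at power $Q$ therefore delivers all the remaining bits, and takes time $\tau=\hat E_m/Q\le T$. By (\ref{eq:glo}) we get $T_m\le T$, contradicting $T_m>T$.
\end{IEEEproof}

{\it Discussion:} The bound $t_m+T$ is also the one reached in \cite{Vaze,NSV}. Both papers get there by following the state $(\hat B_i,\hat E_i)$ from each arrival to the next, through products of contraction factors in \cite{Vaze} and through a recursion for $\hat E_i/\hat B_i$ in \cite[Lemma~9]{NSV}. Assuming that GLO is late bounds all its earlier powers by the same number $Q$. Their values and order then do not matter, and the subtraction in (\ref{eq:count}) replaces the recursion. The monotonicity lemma, which \cite{NSV} derives from that recursion, is replaced by the observation (\ref{eq:plan}). Waiting needs no separate treatment, since zero is just another power below $Q$.

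\section{Examples}
Both examples are for the SISO channel. The first illustrates the count (\ref{eq:count}). Let $B=6$, with $E_0=6$ at time $0$ and $E_1=3$ at time $2$. Constant power $3$ is feasible and finishes at $T=3$, which is optimal by (\ref{eq:jensen}). Thus $H=9$, $Q=3$ and $\eta=2/3$. GLO begins with $T_0=6$ and $P_0=1$. This slow plan gets one bit per unit of energy, and leaves $\hat B_1=4$ and $\hat E_1=7$. As $4\le\frac23\cdot7$, the second plan lasts at most $7/3<T$. Its actual length is about $1.70$.

The second example shows that Theorem~\ref{thm:ub} is sharp. Take the input from the case $w=0$ in the proof of Theorem~\ref{thm:lb}, for which $\cT_O=T$ by (\ref{eq:jensen}). GLO waits until $t_1$, uses power $Q$, and finishes exactly at $t_1+T$. The ratio is $1+\ln(1+Q)/Q$, which tends to $2$ as $Q\to0$.

\section{Gaussian Multiple-Access Channel}
In the uncoordinated two-user GMAC of \cite{Vaze}, each user has its own file and its own harvests, and a user with power $P$ transmits at rate
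\[
g_{M}(P)=\tfrac12\log(1+2P).
\]
Concavity of the logarithm gives $g_M(P)\le\log(1+P)$ and $g_M(P)+g_M(P')\le\log(1+P+P')$, so the rate pair always lies in the capacity region. Each user thus faces the problem of Section~\ref{sec:model} with $g_M$ in place of $g$. As in \cite{Vaze}, the offline benchmark also uses the rate $g_M$.

\begin{thm}\label{thm:mac}
For either user of the uncoordinated two-user GMAC, GLO is strictly $2$-competitive, and every deterministic online algorithm $A$ has $r_A\ge2$.
\end{thm}

\begin{IEEEproof}
The function $g_M$ is increasing, strictly concave and sublinear, with $g_M(0)=0$ and $g_M'(0)=\kappa$. It therefore satisfies (a) and (b), and Theorems~\ref{thm:lb} and~\ref{thm:ub} apply.
\end{IEEEproof}

{\it Discussion:} Theorem~\ref{thm:mac} contains \cite[Theorems 4 and 5]{Vaze}. It makes no comparison with an offline scheme in which the users coordinate their rates.

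\section{Conclusions}
With an unlimited battery and all bits present at the start, the strict $2$-competitiveness of lazy transmission follows from the concavity of the rate and the fact that replanning never delays completion. Either an early plan is already short enough, or the early plans save enough energy to make the last plan before the offline completion time short enough. On both Gaussian channels, inputs with two arrivals show that no deterministic online algorithm has a smaller competitive ratio.

\end{document}
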